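# Consistency and Approximation Ratios of Max-Pooling Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-instance learning, labels are attached to bags of instances, and a bag is classified as positive when one of its instances is. A standard training objective applies a margin loss to the largest instance score in the bag. Does minimizing it yield the best such classifier, and if not, how far off can the result be? We answer both questions for arbitrary bag distributions. We first characterize the consistent losses. No convex loss is consistent, and essentially only the hinge loss becomes consistent when the decision threshold is tuned. We then determine, up to constants, the worst-case error of every non-increasing convex loss. If the best classifier has error $\varepsilon$, the worst-case error of cross-entropy minimization is $\varepsilon(\ln\ln(1/\varepsilon)+O(1))$, whereas the usual argument gives $O(\varepsilon\log(1/\varepsilon))$. For the exponential loss it is $\Theta(\varepsilon\log(1/\varepsilon))$, against the usual $O(\sqrt\varepsilon)$. The upper bounds do not depend on the bag size, and the lower bounds need only bags of size two. For large bags, the lower bounds extend to mean, log-sum-exp and noisy-OR pooling. The characterization and the rates also hold for strategic classification on manipulation graphs.

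**Keywords:** Multiple-Instance Learning, Surrogate Losses, Consistency, Agnostic Learning.

## 1. Introduction

A molecule is active if one of its conformations binds, and a tissue slide is malignant if one of its patches is. In such tasks the learner sees a label for a whole *bag* of instances and none for the instances themselves (Dietterich et al., 1997). A common approach is to score each instance, take the maximum over the bag, and feed it to a binary classification loss. With the hinge loss this is MI-SVM, also known as latent SVM (Andrews et al., 2002; Felzenszwalb et al., 2010). With cross-entropy it is the max-pooling objective used in weakly supervised vision and pathology (Oquab et al., 2015; Campanella et al., 2019).

The basic requirement on such a surrogate is *consistency*: approaching its minimum should force the classification error to approach its own minimum. For bags of size one, this is decided by a pointwise calibration condition that all common losses satisfy (Zhang, 2004; Bartlett et al., 2006). For larger bags the pointwise analysis fails, because bags share instances and their scores cannot be chosen separately.

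To our knowledge, it was not known which losses remain consistent. Sabato and Tishby (2012) bound the estimation error for arbitrary bag distributions, which leaves open the quality of the population minimizer. McAllester and Keshet (2011) prove consistency for two non-convex losses in latent-variable models. For cross-entropy, the only distribution-free guarantee we know comes from bounding the error by the surrogate risk. It gives $O(\varepsilon\log(1/\varepsilon))$ when the best classifier has error $\varepsilon$.

In Section 3, we characterize consistency among all continuous non-increasing losses, with and without a tuned threshold. Cross-entropy fails in both senses, already on three bags. We also show that a tuned threshold repairs this failure in the classical model of independent instances.

In Section 4, we determine the price of inconsistency. For every convex loss, the worst-case ratio between the error obtained and the optimal error is governed by a count of dyadic scales, which can be read off the loss. For cross-entropy the ratio lies between $\ln\ln(1/\varepsilon)-2$ and $\ln\ln(1/\varepsilon)+9$. It is therefore unbounded, but exponentially smaller than the usual bound. Table 1 lists the main cases.

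| Loss $\phi(t)$ | Consistent | With tuned threshold | Usual bound on ratio | Worst-case ratio |
|---|---|---|---|---|
| $\rho$-margin, $\min\{1,(1-t/\rho)_+\}$ | yes | yes | $1$ | $1$ |
| hinge, $(1-t)_+$ | no | yes | $2$ | $2$ |
| squared hinge, $(1-t)_+^2$ | no | no | $4$ | $\Theta(1)$ |
| logistic, $\log_2(1+e^{-t})$ | no | no | $O(\log\frac1\varepsilon)$ | $\ln\ln\frac1\varepsilon+O(1)$ |
| exponential, $e^{-t}$ | no | no | $2/\sqrt\varepsilon$ | $\Theta(\log\frac1\varepsilon)$ |

*Table 1: Max-pooling surrogates. The logistic loss is binary cross-entropy.*

In Section 5, we extend the results to other pooling operators and to strategic classification. Appendix A discusses further related work, and Appendix B contains the longer proofs.

## 2. Preliminaries

Let $\mathcal X$ be an infinite measurable space of instances in which points are measurable. A bag $B$ is a non-empty finite sequence of instances. Let $P$ be a distribution of pairs $(B,Y)$ with $Y\in\{-1,+1\}$. Bag sizes are unrestricted, and the instances in a bag may be dependent.

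A measurable set $A\subseteq\mathcal X$ labels a bag positive if and only if the bag meets $A$. We write $\mathcal R(A)$ for the error probability of this rule and $\mathcal R^*=\inf_A\mathcal R(A)$. A *scorer* is a measurable function $f\colon\mathcal X\to\mathbb R$, and its *pooled score* is $F=\max_{x\in B}f(x)$. Its errors at threshold zero and at the best threshold are
$$\mathcal R(f)=\mathcal R(\{f>0\}),\qquad \overline{\mathcal R}(f)=\inf_{\tau\in\mathbb R}\mathcal R(\{f>\tau\}).$$

Throughout, a *loss* is a continuous non-increasing function $\phi\colon\mathbb R\to[0,\infty)$, normalized so that $\phi(0)=1$ and $\phi(t)\to0$ as $t\to\infty$. We define
$$\mathcal R_\phi(f)=\mathbb E[\phi(YF)],\qquad \mathcal R^*_\phi=\inf_f\mathcal R_\phi(f),\qquad \Delta(f)=\mathcal R_\phi(f)-\mathcal R_\phi^*.$$
A sequence of scorers $(f_k)$ is *minimizing* if $\Delta(f_k)\to0$.

**Definition 1 (Consistency).** A loss is *consistent* if $\mathcal R(f_k)\to\mathcal R^*$ for every $P$ and every minimizing sequence. It is *threshold-consistent* if $\overline{\mathcal R}(f_k)\to\mathcal R^*$ for every $P$ and every minimizing sequence.

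The next definition adapts the misclassification error guarantee of Ben-David et al. (2012).

**Definition 2 (Approximation ratio).** For $\varepsilon\in(0,\frac12]$, let $\alpha_\phi(\varepsilon)$ be the supremum of $\limsup_k\mathcal R(f_k)/\varepsilon$ over all $P$ with $\mathcal R^*\le\varepsilon$ and all minimizing sequences.

**The cost function of a loss.** For $\lambda\ge1$, let
$$G(\lambda)=\inf_{t\in\mathbb R}\big[\phi(-t)+\lambda\phi(t)\big],\qquad c=G(1).$$
This is the least cost of giving one score to a negative example of weight $1$ and a positive example of weight $\lambda$. The function $G$ is non-decreasing and $c\in[1,2]$. If $\phi$ is convex, then $c=2$ by Jensen's inequality.

Replacing a negative $t$ by $-t$ does not increase the bracket, so the infimum may be taken over $t\ge0$. For such $t$, the scorer equal to $t$ on $A$ and $-t$ elsewhere has surrogate risk at most $\mathcal R(A)\phi(-t)+\phi(t)$. Hence
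$$\mathcal R_\phi^*\le\varepsilon\,G(1/\varepsilon)\qquad\text{whenever }\mathcal R^*\le\varepsilon\text{ and }0<\varepsilon\le1.\tag{1}$$
Each mistake has loss at least $1$, so $\mathcal R(f)\le\varepsilon G(1/\varepsilon)+\Delta(f)$. The inequality $\alpha_\phi(\varepsilon)\le G(1/\varepsilon)$ is the usual bound in Table 1.

**Stars.** Most of our lower bounds use one family of distributions.

**Definition 3 (Star, trap).** A *star* is a distribution built from distinct instances $u,v_1,\dots,v_n,o$, where $n\ge0$, with the following masses:

- $\nu_0$ on $(\{u\},-1)$ and $\pi_0$ on $(\{u\},+1)$;
- $\nu_i$ on $(\{v_i\},-1)$ and $\pi_i$ on $(\{u,v_i\},+1)$, for $1\le i\le n$;
- the remaining mass on $(\{o\},-1)$.

A star is a *trap* for $\phi$ if there is $\delta>0$ such that $\Delta(f)\le\delta$ implies $f(v_i)>f(u)$ for all $i$.

If $f(v_i)>f(u)$, then the bags $\{v_i\}$ and $\{u,v_i\}$ have the same pooled score and opposite labels. In a trap, every $f$ with $\Delta(f)\le\delta$ therefore satisfies
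$$\overline{\mathcal R}(f)\ge m(P):=\sum_{i=0}^n\min\{\nu_i,\pi_i\},\qquad\text{while}\qquad \mathcal R^*\le\mathcal R(\{u\})=\nu_0.\tag{2}$$

## 3. Consistency

Consistency depends on the number $c$ and on the following property.

**Definition 4 (Saturating loss).** A loss is *saturating* if $G(\lambda)=c$ for all $\lambda\ge1$.

The hinge, $\rho$-margin and sigmoid losses are saturating. The squared hinge, logistic and exponential losses are not.

### 3.1 Negative results

**Theorem 5.** *If $\phi$ is not saturating, then there is a trap supported on three bags with $m(P)>\nu_0$. In particular, $\phi$ is not threshold-consistent.*

*Proof.* Choose $\lambda>0$ such that $\theta=G(1+\lambda)-c>0$. Then choose $t_0$, $t_1\ge t_0$ and $\beta>0$, in this order, so that
$$\phi(t_0)+\phi(-t_0)<c+\theta/4,\qquad\lambda\phi(t_1)<\theta/4,\qquad\beta\phi(-t_1)<\theta/4.$$
Consider the star with $n=1$, no mass on $o$, and unnormalized weights $\nu_0=\pi_0=1$, $\nu_1=\beta$, $\pi_1=\lambda$. The scorer with $f(u)=t_0$ and $f(v_1)=t_1$ has weighted loss below $c+3\theta/4$. Any scorer with $f(v_1)\le f(u)$ has weighted loss at least
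$$\phi(-f(u))+(1+\lambda)\phi(f(u))\ge c+\theta.$$
So the star is a trap. Before normalization, $m(P)=1+\min\{\beta,\lambda\}$ and $\nu_0=1$. ∎

In this example the rule $\{u\}$ is optimal among *all* bag classifiers. The failure thus occurs even when the Bayes classifier has the multiple-instance form.

The second obstruction is a tie at score zero. Awasthi et al. (2021) used such a tie to show that supremum-based convex losses are not calibrated for adversarial classification. The version with sequences is due to Meunier et al. (2022) and Frank and Niles-Weed (2023). It carries over to bags as follows.

**Theorem 6.** *For every loss, there are a distribution and scorers $f_k$ with $\mathcal R(f_k)-\mathcal R^*=\frac12$ and $\Delta(f_k)\to\frac{2-c}2$. In particular, a loss with $c=2$ is not consistent.*

*Proof.* Put mass $\frac12$ on each of $(\{u,v\},-1)$ and $(\{v\},+1)$, so that $\mathcal R^*=\frac12$. We have $\mathcal R_\phi(f)\ge\frac12[\phi(-f(v))+\phi(f(v))]$, with equality when $f(u)=f(v)$. Thus $\mathcal R_\phi^*=c/2$. The scorers with $f_k(u)=1/k$ and $f_k(v)=0$ misclassify both bags, and $\mathcal R_\phi(f_k)\to1$. ∎

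### 3.2 Positive results

There is no other obstruction.

**Theorem 7.** *If $\phi$ is saturating, then for every distribution and every scorer $f$,*
$$c\,\big(\overline{\mathcal R}(f)-\mathcal R^*\big)\le\Delta(f)\qquad\text{and}\qquad(2-c)\big(\mathcal R(f)-\mathcal R^*\big)\le\Delta(f).$$

The proof, in Appendix B.1, rounds $f$ at a random threshold that has an atom at zero. Theorem 6 shows that the constant $2-c$ is optimal.

**Corollary 8 (Characterization).** *A loss is threshold-consistent if and only if it is saturating. It is consistent if and only if it is saturating and $c<2$. No convex loss is consistent. A convex loss is threshold-consistent if and only if it equals $(1-t/\rho)_+$ on $[-\rho,\infty)$ for some $\rho>0$.*

*Proof.* Theorems 5–7 give all but the last sentence. Let $\phi$ be convex and saturating. The infimum $G(2)=2$ is attained at some $\rho\ge0$. Since $\phi(-\rho)+\phi(\rho)\ge2$, we must have $\phi(\rho)=0$ and $\phi(-\rho)=2$. As $\phi(0)=1$, convexity forces $\phi$ to be affine on $[-\rho,\rho]$. Conversely, for a loss of this form, taking $t=\rho$ gives $G(\lambda)\le2=c$. ∎

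More losses qualify in the model of independent instances studied by Blum and Kalai (1998). We allow the instance labels to be noisy.

**Theorem 9.** *Suppose that $B=(x_1,\dots,x_r)$ and $Y=\max_iy_i$, where the pairs $(x_i,y_i)\in\mathcal X\times\{-1,+1\}$ are i.i.d. and the law of $x_1$ is non-atomic. If $\phi$ is convex and differentiable at $0$, then $\overline{\mathcal R}(f_k)\to\mathcal R^*$ for every minimizing sequence.*

The proof is in Appendix B.2. Under independence, the optimal sets for different misclassification costs can be chosen nested, so a single scorer realizes all of them.

## 4. Approximation Ratio

In this section $\phi$ is convex. The map $t\mapsto\phi(-t)$ is then a convex increasing bijection from $[0,\infty)$ to $[1,\infty)$. Let $z\mapsto t(z)$ be its inverse, and set
$$\Psi(z)=\phi(t(z)),\qquad z\ge1.$$
A score that costs $z$ on a negative bag costs $\Psi(z)$ on a positive bag. Since $t(\cdot)$ is concave and increasing, $\Psi$ is convex and non-increasing. Also $\Psi(1)=1$ and
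$$G(\lambda)=\min_{z\ge1}\,[z+\lambda\Psi(z)].$$
Let $\kappa$ be the solution of $\Psi(\kappa)=\frac12$. It depends only on the loss.

**Definition 10 (Scale count).** For $j\ge0$, let $s_j$ be the smallest minimizer of $z+2^j\Psi(z)$ over $z\ge1$. For $\varepsilon\in(0,\frac12]$, let $J=\lceil\log_2(1/\varepsilon)\rceil$ and
$$\mathcal K=\{\lfloor\log_2s_j\rfloor:0\le j\le J\},\qquad N_\phi(\varepsilon)=|\mathcal K|.$$

Thus $s_j$ is the loss of a mistake made with the confidence appropriate to odds of $2^j$ to $1$. The hinge and squared hinge losses have $s_j<4$, so $N_\phi\le2$. The logistic loss has $s_j=\log_2(1+2^j)$, so $N_\phi=\log_2\log_2(1/\varepsilon)+O(1)$. The exponential loss has $s_j=2^{j/2}$, so $N_\phi=\lfloor J/2\rfloor+1$.

### 4.1 Negative results

**Theorem 11.** *Let $\varepsilon\in(0,\frac12]$.*

1. *Every convex loss has a trap with $\nu_0=\varepsilon$ and $m(P)\ge\varepsilon N_\phi(\varepsilon)/38$.*
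2. *The logistic loss has a trap with $\nu_0=\varepsilon$ and $m(P)\ge\varepsilon(\ln\ln(1/\varepsilon)-2)$.*

By (2), these bounds apply to every scorer close enough to the surrogate minimum, at every threshold. They do not rely on unfavorable tie-breaking.

The proof is in Appendix B.3. In a star, $u$ could explain all the positive bags at once. Raising its score to $t(z)$ costs $\varepsilon z$, and it relieves mainly those $v_i$ whose scores are lower. If the losses of the $v_i$ grow geometrically, the saving is dominated by the last few. Each dyadic scale can therefore hold false positives of mass proportional to $\varepsilon$ without making $u$ worth using.

### 4.2 Positive results

The following lemma shows that a similar exchange is available under every distribution. We write $L=\phi(YF)$.

**Lemma 12 (Exchange inequality).** *For every scorer $f$ and every $z\ge1$,*
$$\mathbb E\Big[\big(\min\{L,z\}-\Psi(z)\big)_+\,\mathbf 1_{F\le t(z)}\Big]\le z\,\mathcal R^*+\Delta(f).$$

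*Proof.* We may assume $\Delta(f)<\infty$. Let $t=t(z)$, fix a measurable set $A$, and define
$$f'(x)=\begin{cases}f(x)&\text{if }f(x)>t,\\ t&\text{if }f(x)\le t\text{ and }x\in A,\\ \min\{f(x),-t\}&\text{if }f(x)\le t\text{ and }x\notin A.\end{cases}$$
Let $F'$ and $L'$ be the pooled score and the loss of $f'$. If $F>t$, then $F'=F$. If $F\le t$, then $F'=t$ when $B$ meets $A$, and $F'=\min\{F,-t\}$ otherwise. On $\{F\le t\}$ this gives four cases:

| | $Y=+1$ | $Y=-1$ |
|---|---|---|
| $B$ meets $A$ | $L'=\Psi(z)\le L$ | $L'=z\ge L$ |
| $B$ misses $A$ | $L'=\max\{L,z\}$ | $L'=\min\{L,\Psi(z)\}$ |

On this event, $L-L'=(L-\Psi(z))_+$ when $A$ classifies the bag correctly, and $L-L'=\min\{L,z\}-z$ when it does not. Therefore, for every bag,
$$L-L'\ge\big(\min\{L,z\}-\Psi(z)\big)_+\mathbf 1_{F\le t}-z\,\mathbf 1_{A\text{ errs}}.$$
Take expectations, use $\mathbb E[L-L']\le\Delta(f)$, and take the infimum over $A$. ∎

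**Theorem 13.** *Let $\phi$ be convex, let $\varepsilon\in(0,\frac12]$, and suppose that $\mathcal R^*\le\varepsilon$. Then every scorer $f$ satisfies*
$$\mathcal R(f)\le\big(\ln G(1/\varepsilon)+2\kappa+3\big)\,\varepsilon+3\Delta(f),\tag{3}$$
$$\mathcal R(f)\le\big(20N_\phi(\varepsilon)+2\kappa+1\big)\,\varepsilon+15\Delta(f).\tag{4}$$

The proof is in Appendix B.4. Inequality (3) replaces the usual ratio $G(1/\varepsilon)$ by its logarithm, and follows by integrating Lemma 12 over $z$. Inequality (4) also discards the scales that the sequence $(s_j)$ skips, which is needed to match the lower bound for every loss.

**Corollary 14.** *For every convex loss and every $\varepsilon\in(0,\frac12]$,*
$$N_\phi(\varepsilon)/38\le\alpha_\phi(\varepsilon)\le20N_\phi(\varepsilon)+2\kappa+1.$$
*For the logistic loss,*
$$\ln\ln(1/\varepsilon)-2\le\alpha_\phi(\varepsilon)\le\ln\ln(1/\varepsilon)+9.$$

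*Proof.* Combine Theorems 11 and 13. For the logistic loss, $\kappa=\log_2(2+\sqrt2)<2$. Taking $t=\ln\lambda$ gives $G(\lambda)\le(\ln(1+\lambda)+1)/\ln2\le5\ln\lambda$ for $\lambda\ge2$. Substitute these bounds into (3). ∎

For the hinge loss, the usual bound gives $\alpha_\phi\le2$. Equality follows from the example of Theorem 6, with mass $\varepsilon$ on each of its two bags and the rest on a separate negative bag.

## 5. Extensions

### 5.1 Other pooling operators

The maximum is often replaced by a smooth pooling operator $g_r\colon\mathbb R^r\to\mathbb R$ for bags of size $r$. Call the family $(g_r)$ *regular* if
$$g_r(t,\dots,t)=t,\qquad g_r\le\max,\qquad\lim_{r\to\infty}g_r(s,t,\dots,t)=t\quad\text{for all }s<t.$$
Top-$k$ averages and softmax-weighted averages are regular. So is $h^{-1}(\frac1r\sum_ih(t_i))$ for every continuous strictly increasing $h$. The latter covers the mean of scores and the mean of probabilities. After an increasing reparametrization of the instance scores, it also covers log-sum-exp ($h(t)=e^t$) and noisy-OR ($h(t)=\ln(1+e^t)$).

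Given a star $P$, let $P_r$ be obtained by replacing each bag $\{x\}$ by $(x,\dots,x)$ and each bag $\{u,v_i\}$ by $(u,v_i,\dots,v_i)$, all of length $r$. This does not change the error of any set $A$.

**Theorem 15.** *Let $P$ be a trap for $\phi$, let $(g_r)$ be regular, and let $r$ be large enough. Under $P_r$, every scorer whose $g_r$-pooled surrogate risk is close enough to the infimum has error at least $m(P)$. This holds at every threshold, applied either to the maximum score or to the $g_r$-pooled score.*

*Proof.* Let $\delta$ be as in Definition 3, and let $\mathcal R^{(r)}_\phi$ be the $g_r$-pooled risk under $P_r$. Compared with max pooling under $P$, only the scores of the positive bags $\{u,v_i\}$ change, and they can only decrease. So $\mathcal R_\phi^{(r)}\ge\mathcal R_\phi$.

Fix $f_0$ with $\Delta(f_0)\le\delta/3$. Then $f_0(u)<f_0(v_i)$ for all $i$, so $\mathcal R_\phi^{(r)}(f_0)\le\mathcal R_\phi^*+2\delta/3$ for large $r$. Every $f$ within $\delta/3$ of $\inf\mathcal R_\phi^{(r)}$ thus has $\Delta(f)\le\delta$, and hence $f(v_i)>f(u)$. Under either pooling, the positive bag containing $v_i$ then scores no higher than the negative one, so one of the two is misclassified. The bag $(u,\dots,u)$ contributes at least $\min\{\nu_0,\pi_0\}$. ∎

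Theorems 5 and 11 therefore hold for every regular family. In particular, for cross-entropy with unrestricted bag sizes, no regular family improves the ratio of max pooling by more than an additive constant.

### 5.2 Strategic classification

In strategic classification, an agent changes its features to obtain a positive label (Hardt et al., 2016). On a finite directed manipulation graph, an agent at $x$ is accepted if $x$ or one of its out-neighbors is accepted. The agent is thus a bag, namely its closed out-neighborhood, and $\mathcal R_\phi$ is the surrogate risk at the highest score the agent can reach.

**Theorem 16.** *Corollaries 8 and 14 remain true when $P$ ranges over distributions of labeled agents on finite manipulation graphs.*

*Proof.* The upper bounds hold for all bag distributions. The example of Theorem 6 is the graph $u\to v$.

To realize a trap, split $u$ into $u_0,\dots,u_n$, with edges $u_0\to u_i$ and $u_i\to v_i$ for $i\ge1$. The agent $u_0$ takes the masses of the bag $\{u\}$, and the agent $u_i$ takes the mass of $\{u,v_i\}$. Accepting $\{u_0,\dots,u_n\}$ has error $\nu_0$.

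A scorer $f$ on the graph induces one on the star by $f(u)=\max_if(u_i)$. The induced scorer has no larger surrogate risk, with equality when $f$ is constant on the $u_i$. So the two infima agree, and near-minimizers on the graph induce near-minimizers on the star. They satisfy $f(v_i)>f(u_i)$, which gives (2). ∎

## 6. Conclusion

We characterized the losses that are consistent under max pooling and determined the approximation ratio of every convex loss up to constants. The hinge loss recovers the best multiple-instance classifier once its threshold is tuned. Cross-entropy does not, but it loses only a factor $\ln\ln(1/\varepsilon)+O(1)$, whatever the bag size.

These results concern near-minimizers of the population risk over all scorers. That risk is generally not convex in $f$, and we make no claim about optimizing it efficiently. We also leave open the ratios of smooth pooling operators at a fixed bag size.

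## References

- S. Andrews, I. Tsochantaridis, and T. Hofmann. Support vector machines for multiple-instance learning. *NIPS*, 2002.
- P. Auer, P. M. Long, and A. Srinivasan. Approximating hyper-rectangles: learning and pseudorandom sets. *JCSS*, 1998.
- P. Awasthi, N. Frank, A. Mao, M. Mohri, and Y. Zhong. Calibration and consistency of adversarial surrogate losses. *NeurIPS*, 2021.
- P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.
- C. Bennett and R. Sharpley. *Interpolation of Operators*. Academic Press, 1988.
- A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 1998.
- L. Bungert, N. García Trillos, and R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.
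- G. Campanella et al. Clinical-grade computational pathology using weakly supervised deep learning on whole slide images. *Nature Medicine*, 2019.
- T. F. Chan, S. Esedoḡlu, and M. Nikolova. Algorithms for finding global minimizers of image segmentation and denoising models. *SIAM J. Appl. Math.*, 2006.
- T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 1997.
- G. Doran and S. Ray. A theoretical and empirical analysis of support vector machine methods for multiple-instance classification. *Machine Learning*, 2014.
- P. F. Felzenszwalb, R. B. Girshick, D. McAllester, and D. Ramanan. Object detection with discriminatively trained part-based models. *IEEE TPAMI*, 2010.
- N. S. Frank. Adversarial surrogate risk bounds for binary classification. arXiv:2506.09348, 2025.
- N. S. Frank and J. Niles-Weed. The adversarial consistency of surrogate risks for binary classification. *NeurIPS*, 2023.
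- M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. *ITCS*, 2016.
- T. Kitagawa, S. Sakaguchi, and A. Tetenov. Constrained classification and policy learning. arXiv:2106.12886, 2021.
- D. McAllester and J. Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. *NIPS*, 2011.
- L. Meunier, R. Ettedgui, R. Pinot, Y. Chevaleyre, and J. Atif. Towards consistency in adversarial classification. *NeurIPS*, 2022.
- M. Oquab, L. Bottou, I. Laptev, and J. Sivic. Is object localization for free? Weakly-supervised learning with convolutional neural networks. *CVPR*, 2015.
- S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.
- D. Suehiro and E. Takimoto. Simplified and unified analysis of various learning problems by reduction to multiple-instance learning. *UAI*, 2022.
- T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 2004.

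## Appendix A. Related Work

Early theory for multiple-instance learning concerned PAC learnability. Blum and Kalai (1998) reduced the case of independent instances to learning with one-sided noise. Auer et al. (1998) showed that, with dependent instances, learning rectangles is as hard as learning DNF. Sabato and Tishby (2012) proved sample complexity bounds that are polylogarithmic in the bag size, and Suehiro and Takimoto (2022) transferred such bounds to other problems by reduction. Doran and Ray (2014) showed that a multiple-instance SVM formulation cannot be simultaneously sound, complete and convex. McAllester and Keshet (2011) proved consistency of the latent structural ramp and probit losses for linear predictors. Theirs is the closest precedent for the consistency of the $\rho$-margin loss in Table 1.

Adversarial classification also optimizes a score over a set, but it takes the minimum for positive examples and the maximum for negative ones. Awasthi et al. (2021) separated calibration from consistency there and identified the $\rho$-margin loss as a calibrated surrogate. Frank and Niles-Weed (2023) proved that, in our notation, $c<2$ is necessary and sufficient for adversarial consistency, and Frank (2025) gave linear excess risk bounds. With max pooling, positive examples also take the maximum, so several instances compete to explain one positive bag. This is the source of the saturation condition and of the rates in Section 4.

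Writing a risk as an integral over level sets, as in Theorems 7 and 9, is a standard use of the coarea formula (Chan et al., 2006; Bungert et al., 2023). Kitagawa et al. (2021) found a related special role for the hinge loss when the prediction set of a classifier is constrained. Ben-David et al. (2012) compared convex losses by their worst-case error for linear predictors, where no finite ratio holds without a margin assumption.

## Appendix B. Deferred Proofs

### B.1 Proof of Theorem 7

Define
$$W(t)=\begin{cases}(1-\phi(t)/c)_+&\text{if }t\le0,\\ \min\{1,\phi(-t)/c\}&\text{if }t>0.\end{cases}$$
Since $c\in[1,2]$, we have $W(0)=1-1/c\le1/c=W(0^+)$. So $W$ is non-decreasing and left-continuous. From $\phi(t)+\phi(-t)\ge c$ we get $\lim_{t\to\infty}\phi(-t)\ge c$, so $W$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Hence there is a real random variable $\tau$ with $\Pr(\tau<t)=W(t)$, and it satisfies $\Pr(\tau=0)=2/c-1$.

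The same inequality gives, for all $t$,
$$\phi(-t)\ge c\,W(t),\qquad\phi(t)\ge c\,(1-W(t)).$$
The set $\{f>\tau\}$ misclassifies a negative bag exactly when $\tau<F$, and a positive bag exactly when $\tau\ge F$. Therefore $\mathcal R_\phi(f)\ge c\,\mathbb E_\tau[\mathcal R(\{f>\tau\})]$.

Since $\phi$ is saturating, (1) with $\varepsilon\downarrow\mathcal R^*$ gives $\mathcal R_\phi^*\le c\,\mathcal R^*$. Thus
$$\Delta(f)\ge c\,\mathbb E_\tau\big[\mathcal R(\{f>\tau\})-\mathcal R^*\big].$$
The integrand is at least $\overline{\mathcal R}(f)-\mathcal R^*\ge0$, which gives the first bound. Keeping only the atom at zero gives the second. ∎

### B.2 Proof of Theorem 9

Let $\mu$ be the law of $x_1$, and let $\mu_-(C)=\Pr(x_1\in C,\,y_1=-1)$. The false-negative and false-positive probabilities of a set $A$ are
$$\mathrm{FN}(A)=\mu(A^c)^r-\mu_-(A^c)^r,\qquad\mathrm{FP}(A)=\mu_-(\mathcal X)^r-\mu_-(A^c)^r.$$

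Ryff's theorem (Bennett and Sharpley, 1988, Chapter 2, Section 7) states that a non-negative measurable function on a non-atomic probability space is almost surely a non-decreasing function of some uniformly distributed $U\colon\mathcal X\to(0,1)$. Apply it to $x\mapsto\Pr(y_1=+1\mid x_1=x)$, and let $A_w=\{U>w\}$. By the Neyman–Pearson lemma, $A_w^c$ maximizes $\mu_-$ among sets of $\mu$-measure $w$. So for every $A$, the set $A_w$ with $w=\mu(A^c)$ has no larger FN and no larger FP. Both quantities are continuous in $w$, with $\mathrm{FN}(A_w)$ non-decreasing and $\mathrm{FP}(A_w)$ non-increasing.

Let $a(t)\ge0$ be minus the right derivative of $\phi$ at $t$. It is non-increasing. Set $C_t(A)=a(t)\mathrm{FN}(A)+a(-t)\mathrm{FP}(A)$ and $C^*_t=\inf_AC_t(A)$. By Tonelli's theorem,
$$\mathcal R_\phi(f)=\int_{\mathbb R}C_t(\{f>t\})\,dt.$$

Let $w(t)$ be the smallest $w\in[0,1]$ with $C_t(A_w)=C_t^*$. If $w<w(t)$ and $t'>t$, the monotonicity properties above give
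$$C_{t'}(A_w)-C_{t'}(A_{w(t)})\ge C_t(A_w)-C_t(A_{w(t)})>0.$$
Hence $w(\cdot)$ is non-decreasing. For $T>0$, define
$$f_T(x)=-T+\int_{-T}^T\mathbf 1_{w(t)<U(x)}\,dt.$$
Then $\{f_T>t\}=A_{w(t)}$ for all but countably many $t\in(-T,T)$. The level set is $\mathcal X$ for $t<-T$ and empty for $t\ge T$. So $\mathcal R_\phi(f_T)\le\int C_t^*\,dt+2\phi(T)$, and letting $T\to\infty$ shows that $\mathcal R_\phi^*=\int C_t^*\,dt$.

Finally, let $\omega(h)=\sup_{|t|\le h}|a(t)-a(0)|$. Convexity and differentiability at $0$ give $a(0)>0$ and $\omega(h)\to0$ as $h\to0$. For $|t|\le h$ we have $|C_t(A)-a(0)\mathcal R(A)|\le\omega(h)$. Therefore
$$\Delta(f)\ge\int_{-h}^h\big[C_t(\{f>t\})-C_t^*\big]dt\ge2h\Big[a(0)\big(\overline{\mathcal R}(f)-\mathcal R^*\big)-2\omega(h)\Big].$$
Apply this to $f_k$, let $k\to\infty$, and then let $h\to0$. ∎

### B.3 Proof of Theorem 11

We first record some properties of $(s_j)$, which are also used in Appendix B.4. Since $c=2$, we have $s_0=1$. If $z<s_j$, then $z+2^j\Psi(z)>s_j+2^j\Psi(s_j)$. Adding $2^j\Psi(z)\ge2^j\Psi(s_j)$ shows that $z\ne s_{j+1}$. So $(s_j)$ is non-decreasing.

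The convex function $z+2^j\Psi(z)$ is non-increasing before $s_j$ and non-decreasing after it. Thus
$$\Psi(z)-\Psi(z')\ge2^{-j}(z'-z)\qquad\text{for }1\le z\le z'\le s_j,\tag{5}$$
$$\Psi(z)-\Psi(z')\le2^{-j}(z'-z)\qquad\text{for }s_j\le z\le z'.\tag{6}$$

**Lemma 17.** *Let $\nu_i>0$, $\lambda_i\ge1$ and $\gamma_i>G(\lambda_i)$, for finitely many indices $i\ge1$. Suppose that $\varepsilon+\sum_i\nu_i(1+\lambda_i)\le1$ and*
$$\sum_i\nu_i\big(\gamma_i-\lambda_i\phi(t)\big)_+\le\varepsilon\,\phi(-t)\qquad\text{for all }t\in\mathbb R.\tag{7}$$
*Then the star with $\nu_0=\varepsilon$, $\pi_0=0$ and $\pi_i=\lambda_i\nu_i$ is a trap, and $m(P)=\sum_{i\ge1}\nu_i$.*

*Proof.* Sending $f(u)$ and $f(o)$ to $-\infty$ shows that $\mathcal R_\phi^*\le\sum_i\nu_iG(\lambda_i)$.

Given any $f$, let $t=f(u)$ and $I=\{i:f(v_i)\le t\}$. The two bags containing $v_i$ contribute at least $\nu_iG(\lambda_i)$ to $\mathcal R_\phi(f)$ if $i\notin I$, and at least $\nu_i\lambda_i\phi(t)$ if $i\in I$. By (7), the bag $\{u\}$ contributes at least $\sum_{i\in I}\nu_i(\gamma_i-\lambda_i\phi(t))$. Summing,
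$$\Delta(f)\ge\sum_{i\in I}\nu_i\big(\gamma_i-G(\lambda_i)\big).$$
So $I$ is empty when $\Delta(f)$ is small enough. ∎

*Proof of part 1.* Write $N=N_\phi(\varepsilon)$. The star with $n=0$, $\nu_0=\varepsilon$ and $\pi_0=1-\varepsilon$ is a trap with $m(P)=\varepsilon$. We may therefore assume $N>38$.

Take the larger of the two parity classes of $\mathcal K$, and choose one index $j$ for each of its elements. This gives $j_1<\dots<j_n\le J$ with $n\ge N/2$. The numbers $z_i=s_{j_i}$ and $\lambda_i=2^{j_i}$ satisfy
$$z_{i+1}\ge2z_i,\qquad\lambda_{i+1}\ge2\lambda_i,\qquad z_i\ge2^{i-1}.$$
We apply Lemma 17 to the indices $4\le i\le n$, with $\nu_i=\varepsilon/16$ and $\gamma_i=G(\lambda_i)+1$. The mass condition holds because $\sum_i\nu_i(1+\lambda_i)\le\frac\varepsilon8\,2^{J+1}\le\frac12$.

To check (7), fix $t$ and let $M=\max\{1,\phi(-t)\}$, so that $\phi(t)\ge\Psi(M)$. Put $d_i=G(\lambda_i)-\lambda_i\Psi(M)$. It suffices to prove $\sum_{i\ge4}(d_i+1)_+\le16\,\phi(-t)$. For every $z\ge1$,
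$$d_i\le z+\lambda_i\big(\Psi(z)-\Psi(M)\big).\tag{8}$$

If $z_{i-1}\ge4M$, take $z=z_{i-1}$ in (8). By (5) with $j=j_{i-1}$,
$$d_i\le z_{i-1}-2(z_{i-1}-M)\le-2M,$$
so the $i$-th term vanishes. For $t\le0$ we have $M=1$, and this covers every $i\ge4$.

Now let $t>0$, so that $M=\phi(-t)$. Let $p$ be the number of indices $i\in\{1,\dots,n\}$ with $z_i\le M$. Then $p\le M$, and there are three ranges.

- For $i\ge p+4$, we have $z_{i-1}\ge4z_{p+1}>4M$, so the term vanishes.
- For $p<i\le p+3$, taking $z=M$ in (8) gives $d_i\le M$.
- For $i\le p$, take $z=z_q$ with $q=\lfloor(i+p)/2\rfloor$. By (6) with $j=j_q$,
$$d_i\le z_q+M\lambda_i/\lambda_q\le M\big(2^{-\lceil(p-i)/2\rceil}+2^{-\lfloor(p-i)/2\rfloor}\big).$$
These upper bounds sum to at most $7M$.

At most $p$ terms with $i\ge4$ are non-zero. Their total is thus at most $3M+7M+p\le11M$, which proves (7). Finally,
$$m(P)=\frac{(n-3)\varepsilon}{16}\ge\frac{(N-6)\varepsilon}{32}\ge\frac{N\varepsilon}{38}.\qquad∎$$

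*Proof of part 2.* Let $n=\lfloor\ln(1/\varepsilon)\rfloor$. If $n<3$, the claimed bound is negative and the first star in part 1 suffices. So let $n\ge3$. The conditions of Lemma 17 are unchanged when $\phi$ and the $\gamma_i$ are multiplied by the same constant, so we compute with $\phi(t)=\ln(1+e^{-t})$. For $3\le i\le n$, set
$$\lambda_i=e^i,\qquad\gamma_i=i+2,\qquad\nu_i=\frac{\varepsilon\,i}{(i+1)(i+2)}.$$
Taking $t=i$ gives $G(\lambda_i)\le\ln(1+e^i)+1<\gamma_i$. Since $\nu_i\le3\varepsilon/20$,
$$\sum_i\nu_i(1+\lambda_i)\le\frac{3\varepsilon}{10}\cdot\frac{e^{n+1}}{e-1}\le\frac12.$$

To check (7), let $M=\phi(-t)$. Then $\phi(t)=-\ln(1-e^{-M})\ge e^{-M}$. So the $i$-th term is non-zero only if $M>b_i$, where $b_i=i-\ln(i+2)$. Note that $b_2>0$ and $b_i-b_{i-1}\ge i/(i+1)$. If $k$ is the largest index with a non-zero term, the left side of (7) is at most
$$\sum_{i=3}^k\nu_i\gamma_i=\varepsilon\sum_{i=3}^k\frac i{i+1}\le\varepsilon(b_k-b_2)\le\varepsilon M.$$
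Lemma 17 now gives a trap with
$$\frac{m(P)}\varepsilon=\sum_{i=3}^n\Big(\frac1{i+2}-\frac1{(i+1)(i+2)}\Big)\ge\ln\frac{n+3}5-\frac14\ge\ln\ln\frac1\varepsilon-2.\qquad∎$$

### B.4 Proof of Theorem 13

Write $\delta=\Delta(f)$, which we may assume finite. Let $E$ be the event that $\{f>0\}$ misclassifies the bag. On $E$ we have $L\ge1$.

*Proof of (3).* For $z\ge1$, let
$$V(z)=\mathbb E\big[(L-\tfrac12)\,\mathbf 1_E\,\mathbf 1_{L\le z}\big].$$
A false negative has $F\le0$, and a false positive with $L\le z$ has $F\le t(z)$. For $z\ge\kappa$ we have $\Psi(z)\le\frac12$, so Lemma 12 gives $V(z)\le\varepsilon z+\delta$. Since $V$ is non-decreasing, it follows that
$$V(z)\le\varepsilon\max\{z,\kappa\}+\delta\le\varepsilon(z-\tfrac12)+(\varepsilon\kappa+\delta)\qquad\text{for all }z\ge1.$$

Let $M=G(1/\varepsilon)\ge2$. For $1\le L\le M$,
$$1=(L-\tfrac12)\Big[\frac1{M-\frac12}+\int_L^M\frac{dz}{(z-\frac12)^2}\Big].$$
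Taking expectations over $E\cap\{L\le M\}$ yields
$$\Pr(E,\,L\le M)=\frac{V(M)}{M-\frac12}+\int_1^M\frac{V(z)}{(z-\frac12)^2}\,dz\le\varepsilon+\varepsilon\ln(2M-1)+2(\varepsilon\kappa+\delta).$$
By Markov's inequality and (1),
$$\Pr(L>M)\le\frac{\varepsilon M+\delta}M\le\varepsilon+\frac\delta2.$$
Adding the two bounds and using $2+\ln2\le3$ proves (3). ∎

For (4), let $Z=\phi(-F)$, so that $Z>1$ exactly when $F>0$. For $I\subseteq(1,\infty)$, write $Q_\pm(I)=\Pr(Y=\pm1,\,Z\in I)$. A bag with $Z>1$ has loss $Z$ if it is negative and $\Psi(Z)$ if it is positive.

**Lemma 18.** *For every $j\ge0$ and $w\in(s_j,\infty]$,*
$$Q_-\big((2s_j,w]\big)\le2^{-j}\,Q_+\big((s_j,w]\big)+\delta/s_j.$$

*Proof.* Let $s=s_j$. Define $T\colon[1,\infty)\to[1,\infty)$ by $T(z)=\max\{s,z-s\}$ on $(s,w]$ and $T(z)=z$ elsewhere. Replace each positive instance score $t(z)$ by $t(T(z))$, and keep all other scores. This transformation is non-decreasing, so it commutes with the maximum and replaces $Z$ by $T(Z)$ whenever $Z>1$.

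The loss of a negative bag does not increase, and it drops by $s$ if $Z\in(2s,w]$. The loss of a positive bag changes only if $Z\in(s,w]$, and then it rises by at most $2^{-j}s$, by (6). The surrogate risk cannot drop by more than $\delta$, so
$$s\,Q_-\big((2s,w]\big)-2^{-j}s\,Q_+\big((s,w]\big)\le\delta.\qquad∎$$

*Proof of (4).* We divide the mistakes into four groups.

*(a) Low scores.* By Lemma 12 with $z=\kappa$, the false negatives and the false positives with $Z\le\kappa$ together have mass at most $2(\varepsilon\kappa+\delta)$.

*(b) Visited scales.* For $k\in\mathcal K$, let $I_k=(2^{k-1},2^{k+2}]\cap(\kappa,\infty)$. If $I_k$ is non-empty, apply Lemma 12 with $z=2^{k+2}>\kappa$. A negative bag with $Z\in I_k$ has $L-\Psi(z)\ge L/2\ge2^{k-2}$. Hence
$$Q_-(I_k)\le16\varepsilon+4\delta\,2^{-k}.$$

*(c) Skipped scales.* For each $j<J$ with $s_{j+1}>4s_j$, let $\Gamma_j=(2s_j,s_{j+1}/2]$. Apply Lemma 12 with $z=s_{j+1}$. A positive bag with $Z\in(s_j,z/2]$ has $L\le1$ and, by (5), $L-\Psi(z)\ge2^{-j-2}z$. So $Q_+((s_j,z/2])\le2^{j+2}(\varepsilon+\delta/z)$. Lemma 18 then gives
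$$Q_-(\Gamma_j)\le4\varepsilon+\frac{4\delta}{s_{j+1}}+\frac\delta{s_j}\le4\varepsilon+2\delta\,2^{-k},\qquad k=\lfloor\log_2s_j\rfloor.$$
Different such $j$ have different values $k\in\mathcal K$.

*(d) High scores.* Lemma 18 with $j=J$ and $w=\infty$ gives
$$Q_-\big((2s_J,\infty)\big)\le2^{-J}+\delta\le\varepsilon+\delta.$$

These groups cover all mistakes. Indeed, since $s_0=1$, every point of $(\kappa,2s_J]$ lies in some $\Gamma_j$ or in some $(s_j/2,2s_j]$. In the second case it lies in $I_k$ with $k=\lfloor\log_2s_j\rfloor$. Summing the four bounds and using $\sum_{k\in\mathcal K}2^{-k}\le2$, we obtain
$$\mathcal R(f)\le\big(2\kappa+20N_\phi(\varepsilon)+1\big)\varepsilon+(2+8+4+1)\delta.\qquad∎$$
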